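# Compressive Summarization with $n$-gram Objectives: An Approximation Ratio Tight up to a Constant for Fixed $n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive summaries are commonly scored by their word $n$-grams, as in ROUGE$_2$. Deleting words both creates and destroys $n$-grams, so such scores are in general neither monotone nor submodular in the retained units, and the guarantees for submodular compressive summarization do not apply. For every fixed $n\ge 2$ and any monotone submodular function of a summary's $n$-grams, we give a deterministic polynomial-time $\Omega(1/(nb+s))$-approximation that respects the length limit exactly. Here $b$ is the gap degree of the dependency trees plus one, and $s$ is their Strahler number, which is at most logarithmic in the number of leaves per sentence. Both terms are necessary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm beats $O(1/b)$ for ROUGE$_2$. In the value-oracle model, no algorithm with polynomially many queries beats $O(1/s)$. For fixed $n$ and $s\ge3$, and under this complexity assumption, the best possible ratio is therefore $\Theta(1/(b+s))$.

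## 1 Introduction

Submodularity explains why extractive summarization can be solved well. Coverage and ROUGE (Lin, 2004) are monotone submodular functions of the set of extracted sentences, and greedy selection approximates them within a constant (Lin and Bilmes, 2011).

Compressive summarization selects a rooted subtree of each sentence's dependency tree instead of the whole sentence. Sakaue et al. (2018) carried the submodular approach over to this setting. For any monotone submodular function of the retained units, their greedy method achieves a $\frac12(1-\exp(-1/\lambda))$-approximation, where $\lambda$ is the largest number of leaves in a sentence tree. They list ROUGE among the objectives covered.

This is correct when $n$-grams are counted only inside units, and in particular for ROUGE$_1$, which their experiments use. It fails for the bigrams of the summary as printed. A bigram may need two units, and it disappears when a third unit between them is kept. Section 3 shows that the greedy method can then be arbitrarily bad, even for $\lambda=2$.

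The uncovered case is central to the field. ROUGE$_2$ is a standard evaluation measure, and bigram coverage is the objective of well-known compressive systems (Berg-Kirkpatrick et al., 2011; Almeida and Martins, 2013). We therefore ask how well a compressive summary can be optimized when its score depends on which words end up next to each other.

### 1.1 Our Contribution

The answer depends on two classical measures of a dependency tree. The *block degree* $b$, the gap degree plus one, measures how far the tree disagrees with the word order. The *Strahler number* $s\le 1+\log_2\lambda$ measures how deeply its branching is nested.

1. For fixed $n\ge2$, we give a deterministic polynomial-time $\Omega(1/(nb+s))$-approximation for every monotone submodular function of the $n$-grams (Theorem 1). The trees may be arbitrary, and the exponent of the running time does not depend on $b$ or $s$.

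2. For fixed $n$ and $s\ge 3$, this ratio is optimal up to a constant factor (Corollary 1). The bound in $b$ assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and holds for ROUGE$_2$ with one reference. The bound in $s$ is unconditional for objectives given by a value oracle. The losses from word order and from branching thus add rather than multiply.

3. With no bound on $b$, it is NP-hard to approximate the ROUGE$_2$ oracle summary of an $m$-word sentence within a factor $m^{1/2-\varepsilon}$ (Theorem 2).

### 1.2 Related Work

Compressive summarization with $n$-gram scores has been handled by integer programming (Berg-Kirkpatrick et al., 2011; Hirao et al., 2017) and by dual decomposition (Almeida and Martins, 2013). These methods have no polynomial-time approximation guarantee. The guarantees of Morita et al. (2013) and Sakaue et al. (2018) require submodularity. Listing all compressions of a sentence takes time exponential in $\lambda$.

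For objectives that are submodular in the units, the problem is a budgeted form of the polymatroid Steiner problem on trees (Călinescu and Zelikovsky, 2005), which inherits the hardness of group Steiner tree (Halperin and Krauthgamer, 2003). The strongest related algorithm is the polynomial-time logarithmic approximation for directed submodular orienteering of Belgi and Nutov (2026), which builds on Hajiaghayi and Yun (2026).

If all trees are projective and all units are contiguous, summaries can be encoded as directed paths, and that algorithm gives a logarithmic ratio for $n$-gram objectives too. Theorem 2 shows that this route cannot extend to general trees unless $\mathrm P=\mathrm{NP}$. We know of no earlier guarantee for $n$-gram objectives in terms of gap degree. The parameter matters in practice: in the two treebanks studied by Kuhlmann and Nivre (2006), many trees are non-projective, but over 99% have $b\le2$.

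### 1.3 Overview of Our Approach

We assemble a summary from *windows*, which are short word sequences that we commit to printing consecutively. A window needs some units and excludes others. We move the length limit into the objective and choose windows recursively, from the leaves upward. A new window may evict earlier ones if it pays twice the resulting loss.

Resolving conflicts costs a factor $O(nb)$, and redundancy between subtrees costs a constant at each of $s$ levels. The difficulty is to pay for conflicts once rather than at every level. We use a potential that reserves part of each piece's profit for future evictions. At most $2b$ windows of an optimal solution ever cross the boundary of a given subtree, so one reserve suffices for all levels.

## 2 Submodularity

For a set function $g$, write $g(A\mid B)=g(A\cup B)-g(B)$. It is *monotone* if these differences are nonnegative. It is *submodular* if $g(A)+g(B)\ge g(A\cup B)+g(A\cap B)$, and *supermodular* if $-g$ is submodular. We assume $g(\emptyset)=0$.

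For monotone submodular $g$, the quantity $g(A\mid B)$ is subadditive in $A$ and nonincreasing in $B$. We omit braces around singletons, and write $c(A)=\sum_{v\in A}c_v$ for a vector $c$. An $\alpha$-approximation returns a feasible solution of value at least $\alpha\cdot\mathrm{OPT}$.

## 3 Problem Statements

We identify the words of the document with their positions $1,\dots,m$. They are partitioned into a set $V$ of *units*, such as words or chunks. A unit *owns* its words, which need not be adjacent.

The units of each sentence form a dependency tree. Joining the sentence roots to a dummy root $\mathbf r$ gives the document tree. Let $T_v$ consist of $v$ and its descendants. Each unit has a length $\ell_v\ge0$, and $\ell_{\mathbf r}=0$.

A *summary* is a set $S\subseteq V$ such that $S\cup\{\mathbf r\}$ is a subtree. Its *text* lists its words in the original order. A *run* is a sequence of words that are consecutive in the text. A *gram* is an increasing tuple of between $1$ and $n$ positions, and $\Gamma(S)$ is the set of grams that are runs of the text of $S$.

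Given $n\ge2$, a limit $L\ge0$, and a value oracle for a monotone submodular function $g$ on grams, the *$n$-gram tree knapsack problem* (NTKP) is

$$
\text{maximize } g(\Gamma(S))\quad\text{subject to}\quad \ell(S)\le L,\ \ S\text{ is a summary}.
$$

Let $\mathrm{yield}(v)$ be the set of words owned by $T_v$. The *block degree* $b$ is the least number such that every yield is a union of at most $b$ intervals. Projective trees have $b=1$.

The Strahler number $\mathrm{st}(v)$ of a leaf is $1$. For any other unit it is the maximum over its children, plus one if this maximum is attained more than once. Let $s=\max_{v\in V}\mathrm{st}(v)$. By induction, $T_v$ has at least $2^{\mathrm{st}(v)-1}$ leaves, so $s\le1+\log_2\lambda$.

Although $g$ is monotone and submodular, $S\mapsto g(\Gamma(S))$ need not be either. Consider the sentence $x\,y\,z$, where $x$ and $y$ depend on $z$.

- With reference bigram $xz$, adding $y$ to $\{x,z\}$ destroys a match.
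- With reference bigram $xy$, adding $y$ gains nothing at $\{z\}$ but gains a match at $\{x,z\}$.

Now take $\lfloor L/3\rfloor$ sentences of the second kind, with distinct words. Add one sentence that is a single chunk of $L$ words and contains one reference bigram. The greedy method of Sakaue et al. (2018) ranks rooted paths by gain per length, and only the long chunk has positive gain. It returns one match where $\lfloor L/3\rfloor$ are possible, although $\lambda=2$ and $b=1$.

## 4 Proposed Method

We first restate NTKP as the selection of compatible windows. We then give the algorithm and its guarantee.

### 4.1 Problem Reformulation

Put $q=2n-2$. Let $e$ be an increasing tuple of between $1$ and $q$ words.

- Its *span* $I_e$ is the interval from its first word to its last.
- It *needs* the set $A(e)$, consisting of the owners of its words and all their ancestors.
- It *excludes* every unit that owns a word of $I_e\setminus e$.

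We call $e$ a *window* if it excludes no vertex that it needs. Two windows *conflict* if one excludes a vertex that the other needs. A set $Y$ of windows with no conflict is *compatible*. Define

$$
A(Y)=\bigcup_{e\in Y}A(e),\qquad F(Y)=g\Big(\bigcup_{e\in Y}\Gamma(e)\Big),
$$

where $\Gamma(e)$ is the set of grams formed by consecutive entries of $e$. The function $F$ is monotone and submodular.

The *home* $h(e)$ is the lowest vertex whose yield contains $I_e$. Thus $e$ excludes only vertices of $T_{h(e)}$. The set $A(e)$ consists of the path from $\mathbf r$ to $h(e)$ and a set $B(e)$ of proper descendants of $h(e)$. A window *crosses* $v$ if its span meets $\mathrm{yield}(v)$ without being contained in it.

**Lemma 1.**

*(i) If $Y$ is compatible, the summary $A(Y)\setminus\{\mathbf r\}$ has value at least $F(Y)$.*

*(ii) Among windows with disjoint spans, at most $2b$ cross any given vertex.*

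*(iii) For every summary $S$, there is a set $O$ of windows with disjoint spans, each a run of the text of $S$, such that $F(O)\ge g(\Gamma(S))/2$.*

All proofs are in the Appendix.

### 4.2 Greedy Algorithm

The inner routines take a set $\mathcal E$ of candidate windows and vertex costs $c_v\ge0$, with $c_{\mathbf r}=0$. They ignore $L$.

**Spines.** Set $\mathrm{st}(\mathbf r)=s+1$. Each vertex has at most one child with the same Strahler number. The tree therefore splits into maximal downward paths of equal number, called *spines*. A child of a spine vertex that is not on that spine is a *side child*. It is the top of a spine of smaller number. Put

$$
M=4bq+1,\qquad \kappa_u=8M+4\,\mathrm{st}(u).
$$

Let $[u,v]$ denote the vertex set of the path from $u$ down to $v$. If $v$ lies on the spine with top $u$, a window *fits* $v$ when its home is on this spine, it needs no spine vertex below $v$, and it excludes no vertex of $[u,v]$.

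The first routine selects windows on one spine, given a context $X$ and prices $p_f\ge0$.

**Algorithm 1** $\mathrm{Select}(\mathcal C,X,p)$

1. Start with an empty stack $Q$. Process each $f\in\mathcal C$ in increasing order of the right end of $I_f$, as follows.
   - Let $\nu_f=F(f\mid X\cup Q)$, and let $d_f$ be the sum of $t_e$ over all $e\in Q$ with $I_e\cap I_f\ne\emptyset$.
   - If $8M\nu_f>2(p_f+d_f)$, push $f$ and set $t_f=8M\nu_f-p_f-d_f$.
2. Pop $Q$, keeping each window whose span is disjoint from those already kept.
3. Color the kept windows with $M$ colors so that conflicting windows get different colors.
4. Return, in push order, the color class $N$ maximizing $\mathrm{val}(N)=\sum_{f\in N}(8M\nu_f-p_f)$.

**Lemma 2.** *If all windows of $\mathcal C$ fit the same vertex, the coloring in line 3 can be found in polynomial time. For every $O\subseteq\mathcal C$ with disjoint spans,*

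$$
\mathrm{val}(N)\ge 2F(O\mid X)-\frac{p(O)}{2M}.
$$

**Profits.** The recursion maintains an ordered list $Y$ of windows with homes in $T_u$. Each window has a weight $w_e$. The *profit* of the list is

$$
P_u(Y)=\sum_{e\in Y}w_e-c\Big(\bigcup_{e\in Y}[u,h(e)]\Big).
$$

Let $P_u^*(Y)$ be the largest profit of a sublist, possibly the empty one. We use two operations.

- **Prune** replaces $Y$ by a sublist of profit $P_u^*(Y)$.
- **Reweight**$(\kappa)$ sets $w_e=\kappa\,F(e\mid X\cup Y_{\prec e})-c(B(e))$, where $Y_{\prec e}$ contains the predecessors of $e$ in the current list.

A most profitable sublist is found in one pass from the leaves. At $v$, add the positive weights of the windows with home $v$ to the values of the children, subtract $c_v$, and replace a negative result by zero.

**Algorithm 2** $\mathrm{Solve}(u,X)$, where $u$ is the top of a spine

1. List the side children $z_1,\dots,z_k$ of the spine by increasing depth.
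2. For $i=1,\dots,k$, let $Y_i=\mathrm{Solve}(z_i,\,X\cup Y_1\cup\dots\cup Y_{i-1})$.
3. Let $Y$ be the concatenation of $Y_1,\dots,Y_k$. Apply Reweight$(\kappa_u-2)$, Prune, and Reweight$(\kappa_u)$.
4. For each $f\in\mathcal E$ with home on the spine, let $Y^f$ be a most profitable sublist of $Y$ containing no window in conflict with $f$. Set $\mathrm{loss}_f=P_u(Y)-P_u(Y^f)$ and $p_f=c(B(f))+2\,\mathrm{loss}_f$.
5. For each spine vertex $v$, let $N_v=\mathrm{Select}(\{f\in\mathcal E: f\text{ fits }v\},\,X\cup Y,\,p)$.
6. Choose $v$ maximizing $\frac12\mathrm{val}(N_v)-c([u,v])$, and let $N=N_v$. Give each $f\in N$ the weight $w_f=8M\nu_f-c(B(f))$.
7. Replace $Y$ by $Y\cap\bigcap_{f\in N}Y^f$ followed by $N$. Apply Prune and Reweight$(\kappa_u)$, and return $Y$.

Define the cost of a set of windows as

$$
C_c(Y)=c\Big(\bigcup_{e\in Y}[\mathbf r,h(e)]\Big)+\sum_{e\in Y}c(B(e)).
$$

The next lemma is the core of the analysis.

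**Lemma 3.** *The output $Y$ of $\mathrm{Solve}(\mathbf r,\emptyset)$ is compatible. If $S$ is a summary and $O\subseteq\mathcal E$ consists of runs of its text with disjoint spans, then*

$$
\kappa_{\mathbf r}F(Y)-C_c(Y)\ge F(O)-3c(S).
$$

**Restoring the length limit.** Fix a window $e_0$ with $\ell(A(e_0))\le L$, and put $\sigma=L-\ell(A(e_0))$. Let $\ell^\circ$ equal zero on $A(e_0)$ and equal $\ell$ elsewhere. Define

$$
\mathcal E(e_0)=\{e:\ \ell(A(e))\le L-\sigma,\ \ \ell^\circ(A(e))\le\sigma\}.
$$

**Lemma 4.** *If $\sigma>0$, any $Y\subseteq\mathcal E(e_0)$ can be split in polynomial time into at most $1+2C_{\ell^\circ}(Y)/\sigma$ sets $Z$ with $\ell(A(Z))\le L$. If $\sigma=0$, one set suffices.*

**Algorithm 3** Summarize

1. Let $F_{\max}$ be the largest $F(e)$ over windows with $\ell(A(e))\le L$. If there is no such window, return $\emptyset$.
2. For each such window $e_0$, and each $\theta=2^{i-1}F_{\max}$ with integer $0\le i\le\log_2(2m)$, do the following.
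   - Set $\mathcal E=\mathcal E(e_0)$ and $c=\frac{2\theta}{7\sigma}\ell^\circ$, with $c=0$ if $\sigma=0$.
   - Run $\mathrm{Solve}(\mathbf r,\emptyset)$ and split its output by Lemma 4.
3. Return the best summary $A(Z)\setminus\{\mathbf r\}$ over all sets $Z$ obtained.

**Theorem 1.** *Algorithm 3 is deterministic and uses $m^{O(n)}$ arithmetic operations and evaluations of $g$. It returns a summary of length at most $L$ and value at least*

$$
\frac{\mathrm{OPT}}{28\,\big(64(n-1)b+4s+12\big)}.
$$

*Proof.* See the Appendix. □

### 4.3 Relation with Existing Work

Several components adapt known ideas.

- Passing earlier outputs to later recursive calls, at an additive loss per level, is the recursive greedy principle (Chekuri and Pál, 2005; Chekuri et al., 2006).
- Lines 1 and 2 of Algorithm 1 are the local-ratio stack for intervals (Bar-Noy et al., 2001) in its submodular form (Levin and Wajc, 2021; Chekuri and Quanrud, 2023), with prices added.
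- The coloring uses an orientation argument like the one for split intervals (Bar-Yehuda et al., 2006).
- Meeting a budget exactly by guessing a slack is related to arguments of Rohwedder (2026) and Hajiaghayi and Yun (2026).

The new components are the window formulation, the eviction prices, and the potential behind Lemma 3. They allow one choice to destroy entire subtrees of earlier choices without repeating the factor $nb$ at each level.

## 5 Objective Functions

The following objectives, and their nonnegative combinations, are instances of NTKP.

**ROUGE.** For a word string $x$ of length $n$, let $\mathrm C_x(\Gamma)$ count the grams in $\Gamma$ that spell $x$. If reference $j$ contains $x$ exactly $a_{j,x}$ times, ROUGE$_n$ is proportional to

$$
\sum_{j}\sum_x\min\{\mathrm C_x(\Gamma(S)),\,a_{j,x}\}.
$$

Each term is a capped additive function of $\Gamma$, so it is monotone and submodular. ROUGE-SU4 is covered with $n=6$, because each of its skip-bigrams is the pair of end words of a run of at most six words.

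**Bigram coverage.** The total weight of the distinct bigrams in the text is a coverage function of $\Gamma$, for nonnegative weights. The function $g$ may ignore bigrams that are created by deletion or that cross a sentence boundary.

**Unit scores and fluency rewards.** A unit is kept exactly when its first word is a unigram in $\Gamma(S)$. Hence every monotone submodular function of the units is covered. Nonnegative rewards for fluent word sequences are additive in $\Gamma$.

## 6 Lower Bounds

We first show that the dependence on word order is unavoidable for ROUGE itself.

**Theorem 2.** *The following hold even for one sentence of one-word units, one reference, and no length limit.*

*(i) For every $\varepsilon>0$ and all sufficiently large $b$, ROUGE$_2$ on trees with block degree at most $b$ and $s\le3$ has no polynomial-time $(3+\varepsilon)/b$-approximation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

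*(ii) For fixed $n,b\ge2$ with $nb$ sufficiently large, every polynomial-time algorithm for ROUGE$_n$ on trees with block degree at most $b$ and $s\le2$ has ratio $O(\log^4(nb)/(nb))$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(iii) With no bound on $b$, it is NP-hard to achieve ratio $\lambda^{-1+\varepsilon}$ or $m^{-1/2+\varepsilon}$ for ROUGE$_2$, for every $\varepsilon>0$.*

The dependence on branching is unavoidable as well. We obtain this from a value-oracle version of the known hard trees for group Steiner tree.

**Theorem 3.** *Fix $s\ge2$. Every randomized algorithm that makes polynomially many evaluations of $g$ has ratio at most $8/(s-1)+o(1)$ on projective instances with Strahler number $s$, even if $g$ depends only on unigrams. When $s$ is unrestricted, its ratio is $O(\log\log\lambda/\log\lambda)$.*

Combining Theorems 1, 2(i) and 3 gives the following.

**Corollary 1.** *Fix $n\ge2$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $b\ge1$ and $s\ge3$, the best polynomial-time ratio for NTKP on trees with block degree at most $b$ and Strahler number at most $s$ is $\Theta(1/(b+s))$. The hidden constants depend only on $n$.*

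## 7 Conclusion and Discussion

For fixed $n$, we have determined up to a constant how the approximability of compressive summarization with $n$-gram objectives depends on gap degree and Strahler number. When the gap degree is bounded, the loss of monotonicity and submodularity costs only a constant factor relative to unigram objectives. When it is unbounded, even ROUGE$_2$ is hard to approximate within a polynomial factor.

The result is theoretical. The constant in Theorem 1 is large, the exponent of the running time grows with $n$, and we have run no experiments. The model allows fluency rewards, but not negative scores or forbidden $n$-grams.

Three gaps remain. The dependence on $n$ is tight only up to logarithmic factors, and only for $b\ge2$. In terms of $\lambda$ rather than $s$, a factor $\log\log\lambda$ is open. For unrestricted trees, we do not know whether the exponent $1/2$ in Theorem 2(iii) is optimal.

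## Appendix

### A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (i) Every word of $e\in Y$ is kept. No other word of $I_e$ is kept, since its owner would be excluded by $e$ and needed by some window of $Y$. So $e$ is a run of the text, and monotonicity gives the claim.

(ii) A crossing span contains two adjacent positions, exactly one of which lies in $\mathrm{yield}(v)$. There are at most $2b$ such pairs, and disjoint spans contain different pairs.

(iii) A run of at most $q$ words needs only vertices of $S\cup\{\mathbf r\}$ and excludes none of them, so it is a window.

Number the spaces between consecutive words of the text $1,2,\dots$. Form $O^1$ by cutting the text at the spaces congruent to $0$ modulo $2n-2$. Form $O^2$ by cutting at those congruent to $n-1$. A gram of $\Gamma(S)$ contains at most $n-1$ consecutive spaces, so at most one of the two partitions cuts it. Hence $g(\Gamma(S))=F(O^1\cup O^2)\le F(O^1)+F(O^2)$. □

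**Proof of Lemma 2.** Let the windows fit $v$, on the spine with top $u$. Suppose a kept window $f$ excludes a vertex needed by a kept window $e$. That vertex lies in $T_u$. It is not on the spine, because both windows fit $v$. So it lies in $T_z$ for one of the at most $q$ side children $z$ whose yield contains a word of $e$. Since $h(f)$ is on the spine, $f$ crosses $z$.

By Lemma 1(ii), there are at most $2bq$ such $f$ for each $e$. Every subgraph of the conflict graph therefore has average degree at most $4bq$. Repeatedly deleting a vertex of minimum degree, and then coloring in reverse order, uses at most $M$ colors.

Let $Q$ be the stack at the end of line 1, and put $R=\sum_{f\in Q}t_f$. Each member of $Q$ is either kept or overlaps a kept window that was pushed later. Thus

$$
M\,\mathrm{val}(N)\ge\sum_{f\text{ kept}}(t_f+d_f)\ge R.
$$

Each pushed window satisfies $8M\nu_f\le2t_f$, so $8M\,F(Q\mid X)\le2R$. Each $o\in O\setminus Q$ satisfies $8M\,F(o\mid X\cup Q)\le2p_o+2d_o$.

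A window $e\in Q$ contributes to $d_o$ only if $I_o$ contains the right end of $I_e$, which holds for at most one $o\in O$. Summing gives $8M\,F(O\mid X)\le4R+2p(O)$. Together with $M\,\mathrm{val}(N)\ge R$, this proves the lemma. □

### B Proof of Lemma 3

**Properties of every call.** Call a list *tight* if $P_u(Y)=P^*_u(Y)$. Raising weights keeps a tight list tight, because the whole list gains at least as much as any sublist.

The second Reweight in line 3 and the Reweight in line 7 only raise weights. Indeed, the coefficient $\kappa$ does not fall, and each marginal value is now taken with respect to a subset of its previous context. So $Y$ is tight after lines 3 and 7. In particular, $\mathrm{loss}_f\ge0$. The push condition then gives $w_f>0$ for $f\in N$.

A window of $Y_i$ excludes only vertices of $T_{z_i}$, and no window of another $Y_{i'}$ needs these. The class $N$ is compatible, and line 7 removes every window in conflict with it. By induction, every output is compatible.

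**The potential.** Put $\bar S=S\cup\{\mathbf r\}$. The windows of $O$ need only vertices of $\bar S$ and exclude none of them. A *border vertex* is a vertex outside $\bar S$ whose parent lies in $\bar S$.

Let $u$ be the top of a spine, and suppose it lies in $\bar S$ or is a border vertex. Divide a weighted list $Y$ with homes in $T_u$ into *parts*:

- Each $e\in Y$ with $h(e)\in\bar S$ is a part by itself. Its *anchor* is $h(e)$, and its *worth* is $\max\{w_e,0\}$.
- For each border vertex $a\in T_u$, the windows with homes in $T_a$ form one part $Z$. Its anchor is $a$, and its worth is $P_a^*(Z)$.

For $O'\subseteq O$, define the *reserve* and the potential by

$$
\mathrm{Res}(Y,O')=\frac1M\sum_{\text{parts }Z}\mathrm{worth}(Z)\cdot\big|\{o\in O': o\text{ crosses the anchor of }Z\}\big|,
$$

$$
\Psi_u(Y,O')=P_u^*(Y)-\mathrm{Res}(Y,O').
$$

By Lemma 1(ii), each worth enters the reserve with a coefficient of at most $2b/M\le\frac12$. This gives three facts.

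- **(a)** Deleting windows does not raise the reserve. In particular, Prune does not lower $\Psi_u$.
- **(b)** Raising the weights of a tight list by a total of $\Delta$ raises $P^*_u$ by $\Delta$ and the total worth by at most $\Delta$. So it raises $\Psi_u$ by at least $\Delta/2$.
- **(c)** Adding windows with positive weights of total $\Delta$ raises the reserve by at most $\Delta/2$.

Let $O_u=\{o\in O:h(o)\in T_u\}$, and put

$$
D_u=2c(S\cap T_u)+\frac1{4M}\sum_{o\in O_u}c(B(o)).
$$

We prove by induction on $\mathrm{st}(u)$ that, for every context $X$, the output $Y$ of $\mathrm{Solve}(u,X)$ satisfies

$$
\Psi_u(Y,O\setminus O_u)\ge F(O_u\mid X)-D_u. \tag{1}
$$

If $u$ is a border vertex, the right side is zero and the left side is at least $\frac12P_u^*(Y)\ge0$. So let $u\in\bar S$. We use the following notation.

- $v^*$ is the lowest vertex of the spine that lies in $\bar S$, and $\rho=c([u,v^*])$.
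- $z_1,\dots,z_j$ are the side children with parents in $[u,v^*]$. Each lies in $\bar S$ or is a border vertex.
- $O_0$ is the set of windows of $O$ with homes on the spine. All of them fit $v^*$.
- $O'=O\setminus O_u$.

Note that $O_u\setminus O_0=\bigcup_{i\le j}O_{z_i}$.

**Step 1: merging the children.** Let $X_i=X\cup Y_1\cup\dots\cup Y_{i-1}$. The first Reweight in line 3 leaves all marginal values in $Y_i$ unchanged, and raises their coefficient by at least $2$. By induction and (b), for $i\le j$ the new weights satisfy

$$
\Psi_{z_i}(Y_i,O'\cup O_0)\ge F(O_{z_i}\mid X_i)+F(Y_i\mid X_i)-D_{z_i}.
$$

Here we also used $O'\cup O_0\subseteq O\setminus O_{z_i}$.

The parts of the concatenation $Y$ are those of $Y_1,\dots,Y_j$ and at most one more. The extra part consists of $Y_{j+1},\dots,Y_k$ and is anchored at the spine child of $v^*$. Let $W\ge0$ be its worth, or zero if it is absent. Combining best sublists and paying for $[u,v^*]$ gives

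$$
P_u^*(Y)\ge\sum_{i\le j}P^*_{z_i}(Y_i)+W-\rho.
$$

The extra part adds at most $W/2$ to the reserve. Also, submodularity gives

$$
\sum_{i\le j}\big(F(O_{z_i}\mid X_i)+F(Y_i\mid X_i)\big)\ge F(O_u\setminus O_0\mid X_{j+1})+F(X_{j+1}\mid X)\ge F(O_u\setminus O_0\mid X).
$$

So at this point $\Psi_u(Y,O'\cup O_0)\ge F(O_u\setminus O_0\mid X)-\sum_{i\le j}D_{z_i}-\rho$.

Pruning does not lower the potential. The second Reweight then raises the total weight of the pruned list $Y$ by at least $2F(Y\mid X)$. By (b), at the end of line 3,

$$
\Psi_u(Y,O'\cup O_0)\ge F(O_u\setminus O_0\mid X)+F(Y\mid X)-\sum_{i\le j}D_{z_i}-\rho. \tag{2}
$$

In Steps 2 and 3, $Y$ denotes this tight list.

**Step 2: the reserve covers the losses of $O_0$.** Fix $o\in O_0$. Delete from $Y$ every part whose anchor is crossed by $o$. Each deletion lowers $P_u$ by at most the worth of the part. For a part with a border anchor $a$, this is because all costs paid inside $T_a$ are refunded.

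We claim that no remaining window $e$ conflicts with $o$. Let $a$ be the anchor of its part. Then $a$ lies in the subtree of a side child or outside $\bar S$. Since $h(o)$ is a spine vertex in $\bar S$, we have $h(o)\notin T_a$. As $o$ does not cross $a$, it follows that $I_o\cap\mathrm{yield}(a)=\emptyset$.

Thus $o$ neither needs nor excludes any vertex of $T_a$, and it excludes no vertex of $\bar S$. On the other hand, $e$ needs only vertices of $\bar S\cup T_a$ and excludes only vertices of $T_a$. This proves the claim.

Consequently, $\mathrm{loss}_o$ is at most the total worth of the parts whose anchors $o$ crosses. Summing over $O_0$ gives

$$
\Psi_u(Y,O')\ge\Psi_u(Y,O'\cup O_0)+\frac1M\sum_{o\in O_0}\mathrm{loss}_o. \tag{3}
$$

**Step 3: inserting the new windows.** The function $P_u$ is an additive function minus a coverage function, so it is supermodular. Since $Y$ is tight, any $Z,Z'\subseteq Y$ satisfy

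$$
P_u(Z\cap Z')\ge P_u(Z)+P_u(Z')-P_u(Y).
$$

Applying this repeatedly shows that the deletions in line 7 lower the profit by at most $\sum_{f\in N}\mathrm{loss}_f$.

Let $v$ be the vertex chosen in line 6. All homes of $N$ lie in $[u,v]$. So appending $N$ raises the profit by at least $\sum_{f\in N}w_f-c([u,v])$. Let $Y^+$ be the resulting list, before pruning. By (a) and (c),

$$
\Psi_u(Y^+,O')-\Psi_u(Y,O')\ge\sum_{f\in N}\Big(\frac{w_f}2-\mathrm{loss}_f\Big)-c([u,v])=\frac{\mathrm{val}(N)}2-c([u,v]).
$$

By the choice of $v$, the right side is at least its value for $v^*$. Lemma 2, applied to $O_0$, now gives

$$
\Psi_u(Y^+,O')-\Psi_u(Y,O')\ge F(O_0\mid X\cup Y)-\frac1{4M}\sum_{o\in O_0}\big(c(B(o))+2\,\mathrm{loss}_o\big)-\rho. \tag{4}
$$

Add (2), (3) and (4). The loss terms have a nonnegative total, and the cost terms add up to $D_u$. The remaining terms satisfy

$$
F(O_u\setminus O_0\mid X)+F(Y\mid X)+F(O_0\mid X\cup Y)\ge F(O_u\setminus O_0\mid X)+F(O_0\mid X)\ge F(O_u\mid X).
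$$

So $Y^+$ satisfies (1). By (a) and (b), the final Prune and Reweight preserve it. This completes the induction.

**The root.** The output at $\mathbf r$ is tight and its reserve is zero, so its potential equals $\kappa_{\mathbf r}F(Y)-C_c(Y)$. If $v\in B(o)$, then $v\in S$ and $o$ crosses $v$. Lemma 1(ii) therefore gives $\sum_{o\in O}c(B(o))\le2b\,c(S)$. Hence $D_{\mathbf r}\le3c(S)$, and (1) proves the lemma. □

### C Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Write $A_0=A(e_0)$ and $C=C_{\ell^\circ}$. Every set $Z$ of windows satisfies

$$
\ell(A(Z))\le L-\sigma+\ell^\circ(A(Z))\le L-\sigma+C(Z).
$$

If $\sigma=0$, then $\ell^\circ(A(Y))=0$, so $Y$ itself is feasible. Assume $\sigma>0$.

Divide $Y$ into groups. A window with home in $A_0$ is a group by itself. For each $a\notin A_0$ with parent in $A_0$, the windows with homes in $T_a$ form one group. Since $\ell^\circ$ vanishes on $A_0$, the cost $C$ is additive over groups.

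Call a group *small* if its cost is at most $\sigma$. All groups of the first kind are small, by the definition of $\mathcal E(e_0)$. Pack the small groups into bins of capacity $\sigma$, opening a new bin whenever the next group does not fit. Two consecutive bins hold more than $\sigma$ together. So small groups of total cost $C'$ use at most $1+2C'/\sigma$ bins, and each bin is feasible.

Now let $G$ be a group with $C(G)>\sigma$. Its homes lie in some $T_a$, where $\ell^\circ=\ell$. List its windows by the preorder of their homes. To each window $e$ with predecessor $e'$, assign the increment

$$
\ell(B(e))+\ell\big([a,h(e)]\setminus[a,h(e')]\big).
$$

Each vertex occurs in at most one of these path differences. So the increments sum to at most $C(G)$.

Cut the list greedily into maximal pieces in which the increments of all windows but the first sum to at most $\sigma$. The first window of a piece needs length at most $L-\sigma$, so each piece is feasible. Each cut accounts for its own set of increments, of total more than $\sigma$. There are thus at most $1+C(G)/\sigma\le2C(G)/\sigma$ pieces. Summing over groups proves the lemma. □

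**Proof of Theorem 1.** Feasibility follows from Lemma 4. There are $O(m^q)$ windows and $O(m^q\log m)$ guesses. For each guess, Solve is called once per spine and does work polynomial in $m^q$.

Assume $\mathrm{OPT}>0$. Let $S$ be an optimal summary, and take $O$ from Lemma 1(iii). Then $F_{\max}\le\mathrm{OPT}\le2F(O)\le2mF_{\max}$. So one of the guesses satisfies $\mathrm{OPT}/4\le\theta\le\mathrm{OPT}/2\le F(O)$.

Let $e_0\in O$ maximize $\ell(A(e_0))$. Then $\ell^\circ(S)\le\sigma$ and $O\subseteq\mathcal E(e_0)$. If $\sigma>0$, Lemma 3 gives

$$
\kappa_{\mathbf r}F(Y)\ge\theta-\frac{6\theta}7+\frac{2\theta}{7\sigma}C_{\ell^\circ}(Y)=\frac\theta7\Big(1+\frac{2C_{\ell^\circ}(Y)}\sigma\Big).
$$

By Lemma 4 and subadditivity, some set $Z$ has $F(Z)\ge\theta/(7\kappa_{\mathbf r})$. If $\sigma=0$, the single set $Z=Y$ has $F(Z)\ge\theta/\kappa_{\mathbf r}$.

The set $Z$ is compatible. By Lemma 1(i), its summary has value at least $\mathrm{OPT}/(28\kappa_{\mathbf r})$. Finally, $\kappa_{\mathbf r}=64(n-1)b+4s+12$. □

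### D Proof of Theorem 2

In both reductions, all words of the sentence are distinct, and its first word is the sentence root. The reference lists certain target $n$-grams, separated by a symbol that does not occur in the sentence. ROUGE$_n$ is then proportional to the number of targets matched.

**Part (i).** In Max 2-CSP, we assign labels from $\{1,\dots,R\}$ to variables so as to satisfy as many two-variable constraints as possible. Suppose each variable occurs in at most $b$ constraints. Lee and Manurangsi (2024) prove that, for sufficiently large $b$, approximation within a factor $b/3-o(b)$ is NP-hard under randomized reductions.

For each variable $x$, label $a$ and constraint $K$ involving $x$, create a *marker* $u^K_{x,a}$ and a *label word* $w^K_{x,a}$. The sentence has one region per constraint. For $K$ on $(x,y)$, omitting superscripts, the region reads

$$
u_{x,1}\,w_{x,1}\ \cdots\ u_{x,R}\,w_{x,R}\quad w_{y,R}\,u_{y,R}\ \cdots\ w_{y,1}\,u_{y,1}.
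$$

For each pair $(x,a)$, its markers form a chain hanging from the sentence root, and its label words are the children of the last marker. Each marker is adjacent to its label word, so every yield has at most $b$ blocks. Also $s\le3$. The targets are the bigrams $w^K_{x,a}w^K_{y,a'}$ for which $(a,a')$ satisfies $K$.

Given an assignment, keep the sentence root and all words of the assigned labels. This matches one target for each satisfied constraint.

Conversely, take any summary. Say that $x$ *uses* $a$ if some $w^K_{x,a}$ lies in a matched target. In that case all markers of $(x,a)$ are kept. In every region of $x$, such a marker lies between the words of the smaller labels of $x$ and the middle of the region. So $x$ uses no smaller label. Hence each variable uses at most one label.

Each region matches at most one target, and the used labels satisfy every constraint whose region has a match. The reduction therefore preserves approximation ratios.

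**Parts (ii) and (iii).** Take a graph with $N$ vertices and maximum degree at most $\Delta=n(b-1)$. For each graph vertex $x$, create a region consisting of a word $x_1$, then one marker for each neighbor of $x$, then words $x_2,\dots,x_n$. The targets are the $n$-grams $x_1\cdots x_n$.

Each graph vertex $y$ has at most $\Delta$ markers, lying in the regions of its neighbors. Distribute them among $n$ chains hanging from the sentence root, with at most $b-1$ markers per chain. End the $i$th chain with $y_i$. Each chain has at most $b$ words, so the block degree is at most $b$, and $s\le2$.

If the target of $y$ is matched, all markers of $y$ are kept, and they block the targets of all its neighbors. So the matched targets form an independent set. Conversely, keeping the chains of an independent set matches all its targets.

For large $\Delta$, independent set in graphs of maximum degree $\Delta$ cannot be approximated within a factor $\Omega(\Delta/\log^4\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Chan, 2016). This gives (ii).

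In general graphs, approximation within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ (Zuckerman, 2007). With $n=2$ and $b=N$, the construction has $\lambda=2N$ and $m=O(N^2)$. This gives (iii). □

### E Proof of Theorem 3

The tree follows Halperin and Krauthgamer (2003) and Halperin et al. (2007). The method of hiding a good solution from value queries follows Svitkina and Fleischer (2011) and Vondrák (2013).

**The instance.** Let $H=s-1$, $\delta=1/(2H)$ and $d=36Hk$, where $k$ is a large integer. The sentence tree is the complete $d$-ary tree of height $H$. A unit at depth $i\ge0$ consists of $k^{H-i}$ consecutive words and has that length. The units appear in preorder, so $b=1$. We have $m\le2d^H$, and we set $L=(H+1)k^H$. Every internal unit independently *marks* a uniformly random set of $k$ of its children.

Put $\xi(z)=\max\{0,1-z/2\}^2$. For $\alpha\in[0,1]$ and $\beta\ge0$, define

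$$
\varphi(\alpha,\beta)=1-\big(1-\max\{0,\alpha-\delta\}\big)\,\xi\big(\beta+\min\{\alpha,\delta\}\big).
$$

This function is continuous, takes values in $[0,1]$, and vanishes at the origin. For $\alpha<\delta$, both partial derivatives equal $\sqrt{\xi(\alpha+\beta)}$. For $\alpha>\delta$, they are $\xi(\beta+\delta)$ and $(1-\alpha+\delta)\sqrt{\xi(\beta+\delta)}$. Thus both are nonnegative and nonincreasing in each argument, also across $\alpha=\delta$. It follows that applying $\varphi$ to two monotone submodular functions gives another one.

For a set $Z$ of leaves, let $y_v(Z)$ be the indicator of $v\in Z$ when $v$ is a leaf. For an internal unit, let $y_v=\varphi(\alpha,\beta)$, where $k\alpha$ and $k\beta$ are the sums of $y$ over its marked and unmarked children. The objective is the value of $y$ at the sentence root. It is a monotone submodular function of the leaf unigrams.

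The subtree reached through marked children has length $L$. Since $\varphi(\alpha,\beta)\ge\alpha-\delta$, its value is at least $1-H\delta=\frac12$.

**The marks are hidden.** Define $\bar y$ in the same way, with $1-\xi(\alpha+\beta)$ in place of $\varphi$. It does not depend on the marks. The two formulas agree when $\alpha\le\delta$ or $\beta\ge2$.

Fix $Z$ and an internal unit, and compute $\alpha,\beta$ from the values $\bar y$ of its children.

- If $\alpha+\beta\ge3$, then $\beta\ge2$.
- Otherwise, $k\alpha$ has mean at most $3k^2/d=\delta k/6$. The Chernoff bound, which holds for sampling without replacement (Hoeffding, 1963), gives $\Pr[\alpha>\delta]\le2^{-\delta k}$.

By a union bound and induction from the leaves, $y(Z)=\bar y(Z)$ at every unit with probability at least $1-m2^{-\delta k}$.

Fix the algorithm's random choices and run it on $\bar y$, counting its output as a last query. If it makes $J$ queries, it behaves identically on $y$, and its output has the same value, with probability at least $1-Jm2^{-\delta k}$.

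**Every feasible summary is poor under $\bar y$.** Let $S$ be feasible with positive value. Let $a_i$ be $k^{-i}$ times the number of its units at depth $i$. Then $a_0=1$, and the length limit gives $\sum_{i=1}^Ha_i\le H$.

Let $x_i$ be $k^{-i}$ times the sum of $\bar y$ at depth $i$. Then $x_H=a_H$, and $x_0$ is the value of $S$. We have $1-\xi(z)\le z/(1+z/4)$, and the right side is concave. Jensen's inequality over the units of $S$ at depth $i<H$ gives

$$
x_i\le\frac{x_{i+1}}{1+x_{i+1}/(4a_i)},\qquad\text{that is,}\qquad\frac1{x_i}\ge\frac1{x_{i+1}}+\frac1{4a_i}.
$$

Summing and applying the Cauchy–Schwarz inequality, we get $1/x_0\ge\sum_{i=1}^H1/(4a_i)\ge H/4$. So $S$ has value at most $4/H$.

The expected value of the output is therefore at most $4/H+Jm2^{-\delta k}$, while $\mathrm{OPT}\ge\frac12$. For fixed $H$ and $J=m^{O(1)}$, the second term tends to zero as $k\to\infty$. This gives the ratio $8/(s-1)+o(1)$.

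For the last claim, take $k=H^4$ and let $H\to\infty$. Then $\log m$ and $\log\lambda$ are both $\Theta(H\log H)$, while $\delta k=H^3/2$. The ratio is thus $O(1/H)=O(\log\log\lambda/\log\lambda)$. □
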